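# The Least Size of a Rational Exchange Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exchange environments of Ceragioli, Degano, Galletta and Viganò, an agent trades according to a list of rules. The list is *rational* if it accepts exactly the exchanges that do not lower her additive valuation. We ask how short it can be for a single agent who gives pairwise distinct positive values to $n$ resources. For large $n$, every such valuation needs at least $4^{\sqrt n}$ rules, even if each resource is a unique item. If each resource comes in at least $n$ units, every such valuation needs $\exp((2\pi/\sqrt3-o(1))\sqrt n)$ rules. The constant $2\pi/\sqrt3$ is optimal: with two agents, it is attained by values distributed along a sine arch.

## 1 Introduction

An agent who delegates her trading to a platform has to tell it which exchanges she accepts. Ceragioli et al. [1] let her do so through an *exchange policy*, a set of rules pairing what she gives with what she wants back. The platform may combine any number of rules, so a short policy can accept a great many exchanges.

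Ideally a policy is *rational*: it accepts an exchange precisely when its owner loses no value. Theorem 2 of [1] shows that a rational policy always exists, by turning every acceptable exchange into a rule. For $n$ unique items and one trading partner, this gives at least $(3^n-1)/2$ rules. The construction never combines rules, and we ask how much combining them can save.

Our contribution has two parts. Both concern one agent whose $n$ resources have distinct positive values.

First, we prove lower bounds that hold for *every* such valuation, whatever its size or arithmetic structure. For large $n$, at least $4^{\sqrt n}$ rules are needed. If there are at least $n$ units of each resource, the bound rises to $\exp((2\pi/\sqrt3-o(1))\sqrt n)$.

Second, we construct a valuation that meets the latter bound when there are two agents. In that setting the least size of a rational policy, over all valuations with distinct positive values, is therefore
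$$\exp\Big(\big(\tfrac{2\pi}{\sqrt3}+o(1)\big)\sqrt n\Big).$$
The obvious candidate, with values $1,\dots,n$, does not attain this minimum.

Section 2 gives examples and Section 3 fixes the model. Sections 4 and 5 present the lower bounds and the optimal valuation, and Section 6 shows what changes with debts. Sections 7 and 8 discuss related and future work. The longer proofs are in the appendices.

## 2 Working examples

**Example 1.** There is one kiwi, one lemon and one mandarin, which Alice values at 2, 3 and 4. To trade rationally with Bob she needs seven rules. Three accept a gift, three swap a fruit for a better one, and one gives the mandarin for the other two fruits. Giving the lemon for the other two fruits needs no rule, because it combines a swap with a gift.

**Example 2.** Alice receives items worth 97, 98 and 99, and gives items worth 101, 103 and 2. Round each value to the nearest hundred. Her rounded gain is one hundred, and every rounding makes the exchange look better than it is. In any split into two nonempty parts, one part has rounded gain at most zero, so it is a true loss. The exchange therefore needs a rule of its own.

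The second argument applies whenever the rounding errors add up to less than the unit. Thus rules are about as numerous as the ways of partitioning that unit, or more so. We will show that every valuation has a suitable unit.

## 3 Rational Policies

### 3.1 Exchanges and valuations

We recall the part of [1] that we need. There are resources $r_1,\dots,r_n$, with quantities $q(r_i)\ge1$. An *exchange* is a finite multiset of transfers, each moving one unit of a resource between two different agents. It labels a transition $st\to st'$ between allocations if every sender owns in $st$ all that she sends, and $st'$ is the result. We call an exchange *feasible* if it labels some transition, that is, if each $r_i$ occurs in at most $q(r_i)$ transfers.

Fix two agents, Alice and Bob. Valuations are additive, so Alice's valuation rises by a fixed integer $w_i$ when a unit of $r_i$ passes from Bob to her. Her valuation is *strict* if the $w_i$ are positive and pairwise distinct. We assume this throughout and identify resources with their values.

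An exchange between Alice and Bob is then a multiset of signed values, $+w_i$ for a unit received and $-w_i$ for a unit given. Its *gain* is their sum, and its *bundle* is the multiset of their absolute values. It is a *deal* if its gain is nonnegative.

### 3.2 Policies and irreducible deals

A rule of Alice pairs the transfers she makes with those she requires. We identify it with their union. Her policy *accepts* the disjoint unions of its rules, with repetitions allowed. It is *rational* if, among the feasible exchanges whose transfers all involve Alice, it accepts exactly those that do not lower her valuation.

**Definition 1.** A nonempty deal is *irreducible* if it is not the disjoint union of two nonempty deals. Let $N$ be the number of feasible irreducible deals between Alice and Bob.

**Lemma 1.** *Every rational policy of Alice has at least $N$ rules. If Alice and Bob are the only agents, some rational policy has exactly $N$ rules.*

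*Proof.* A feasible irreducible deal is accepted, so it is a union of nonempty rules. Each of these is feasible and accepted, hence a deal, so there is only one. Conversely, every feasible deal splits into feasible irreducible deals, and a union of deals is a deal. ∎

We write $\|t\|$ for the distance from $t$ to the nearest integer, and $p(m)$ for the number of partitions of $m$. By the Hardy–Ramanujan formula, $\log p(m)\sim\pi\sqrt{2m/3}$. Logarithms are natural, and all estimates are uniform in the valuation.

## 4 Lower Bounds for Every Valuation

The following lemma generalizes Example 2.

**Lemma 2 (Rounding).** *Let $\theta>0$ and let an exchange have signed values $v_1,\dots,v_k$. Let $h_1,\dots,h_k$ be integers such that the* errors *$h_j-\theta v_j$ are nonnegative and sum to less than 1. Suppose that $d=\sum_j h_j$ is positive and divides every $h_j$. Then deleting a maximal part of gain zero leaves an irreducible deal, and only transfers of error zero are deleted.*

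*Proof.* Call the sum of the $h_j$ over a part its height. Then $\theta$ times the gain of the part equals its height minus its total error. So the whole exchange has positive gain, and a part of gain zero has height and error zero.

After the deletion the height is still $d$. In any split, both heights are multiples of $d$, so one is at most zero. That part has gain at most zero. If it is nonempty, maximality makes its gain negative. ∎

**Theorem 3 (Arbitrary quantities).** *For all large $n$, every strict valuation and all quantities, $N\ge4^{\sqrt n}$.*

**Theorem 4 (Abundant resources).** *For every strict valuation, if $q(r_i)\ge n$ for all $i$, then*
$$N\ge\exp\big((2\pi/\sqrt3-o(1))\sqrt n\big).$$

By Lemma 1, both theorems bound every rational policy of Alice, however many agents there are.

The constant has a simple origin. For a random $\theta$, one expects the $i$-th smallest of the numbers $\|\theta w_j\|$ to be about $i/(2n)$. Bundles of total error below 1 then correspond to partitions of $2n$, and $\log p(2n)\sim(2\pi/\sqrt3)\sqrt n$.

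Appendix A supplies the two steps that make this a proof. One turns each such bundle into an irreducible deal while changing the multiplicities of only $o(\sqrt n)$ values. The other shows that the errors are spread as expected, unless the valuation has even more irreducible deals.

## 5 An Optimal Valuation

A valuation can meet Theorem 4 only if no unit of rounding does much better than a random one. Consecutive integers fail this test.

**Example 3.** Let $w_i=i$ and $q(r_i)\ge n$. Put $D=\lceil n^{3/4}\rceil$, $P=n-D$ and $m=\lfloor(P-D-1)/3\rfloor$. Take three partitions of numbers at most $m$, with parts below $D$, the first two having equally many parts. Alice receives $P-D$, and $P-i$ for each part $i$ of the first. She gives $P+i$ for each part of the second, and $i$ for each part of the third.

By Lemma 2 with $\theta=1/P$, these exchanges are distinct irreducible deals. A partition of $m$ has at most $n^{1/4}$ parts of size $D$ or more, so the two restrictions cost a factor $e^{o(\sqrt n)}$. Hence $N\ge p(m)^3e^{-o(\sqrt n)}$, whose logarithm exceeds that in Theorem 4 by a factor $\sqrt{3/2}-o(1)$.

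The excess comes from the values near zero and near the top. We remove it by thinning out both ends, keeping each $x\in\{1,\dots,V\}$ with probability $\sin(\pi x/V)$.

**Theorem 5 (Optimality).** *There are strict valuations of $n$ resources, with values at most $(\pi/2+o(1))n$, such that for all quantities*
$$N\le\exp\big((2\pi/\sqrt3+o(1))\sqrt n\big).$$
*With two agents, Alice thus has a rational policy of at most this size.*

The proof is in Appendix B. An inverse theorem for subset sums shows that, apart from a few values, every irreducible deal has a small sum or small rounding errors. The sine arch has a nonpositive cosine transform at all the relevant nonzero frequencies, so no unit beats the average.

## 6 Policies with Debts

In [1], a transition with debts $st\dashrightarrow st'$ lets an agent pass on resources received in the same exchange. It only requires the final holdings to be nonnegative.

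Suppose that Alice cares about the allocations she can reach, whatever transfers lead to them. Call her policy *adequate* for a transition relation if, for all $st$ and $st'$, it accepts the label of some transition from $st$ to $st'$ exactly when she values $st'$ at least as much as $st$.

**Proposition 6.** *Let there be two agents, and let the valuation be strict with $w_1=1$. Some policy with $2n$ rules is adequate for $\dashrightarrow$. Every policy adequate for $\to$ has at least $N-n$ rules.*

The proof is in Appendix C. So the lower bounds survive this weaker requirement, but only while debts are forbidden.

## 7 Related Work

**Policies and negotiation.** The model and the existence of rational policies are due to Ceragioli et al. [1], who give no lower bound on size. Endriss et al. [7] study which deals are needed to reach optimal allocations, and Dunne [5] bounds the length of negotiations with restricted deals. Those works concern sequences of deals. Here we count the rules that one agent must write in advance.

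**Zero-sum sequences.** For the values $1,\dots,n$, irreducible deals of gain zero are essentially the primitive partition identities of Diaconis, Graham and Sturmfels [3]. Lambert [9] and Sissokho [15] bound their length. The closest counting results are for cyclic groups. Dixmier, Erdős and Nicolas [4] obtain minimal zero-sum sequences by dilating partitions, which is the idea behind Lemma 2. Nguyen and Vu [12] count zero-sum-free sequences modulo a prime through an inverse theorem, and Appendix B follows that plan. These works fix the set of available values. We know of no earlier superpolynomial lower bound that holds for every set of values.

**Techniques.** The inverse theorem we use is due to Conlon, Fox and Pham [2], in the form given by Pham and Zakharov [14]. The filling of a convex body by subset sums also comes from these papers. The perturbation in Lemma 7 adapts Ta-Shma's proof of the isolation lemma [16]. Estimate (2) below is a weak form of a bound of Dyer and Harman [6]. The sign property of the sine arch is known from Logan's extremal problem for bandlimited functions [10].

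## 8 Conclusions and future work

For two agents, abundant resources and strict valuations, the construction of [1] can be improved to $\exp((2\pi/\sqrt3+o(1))\sqrt n)$ rules for the best valuation, and no further for any valuation.

For bounded quantities, Theorems 3 and 5 show that the least size is still $e^{\Theta(\sqrt n)}$, but we have not determined the constant. It also remains to find the constant for several trading partners, and to study coalitions whose members value the same transfer differently.

## A Lower Bounds

Throughout this appendix we assume $N\le e^{4\sqrt n}$, since otherwise Theorems 3 and 4 both hold.

Put $R=\lceil11\sqrt n/\log n\rceil$ and rescale the values so that the largest is $R$. This does not affect irreducibility. Fewer than $n^{0.9}$ values are now at most 1. Otherwise, receiving the top item for any $R$ of them would give at least $(n^{0.9}/R)^R\ge e^{4.4\sqrt n}$ feasible irreducible deals.

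Let $A$ be the set of values in $(1,R]$, so that $|A|=n-o(n)$.

### A.1 From bundles to irreducible deals

Fix constants $K\ge1$ and $\varepsilon>0$. Given $\theta\ge1$, the *height* $h(x)\ge1$ of $x\in A$ is the integer nearest to $\theta x$. The height of an exchange is the signed sum of the heights of its values.

- A *window* is a set $Y\subseteq A$ of at most $K\sqrt n$ values, each with $\|\theta x\|\le K/\sqrt n$.
- A bundle $X$ over $Y$ is *light* if $|X|\le K\sqrt n$ and $\sum_{x\in X}\|\theta x\|\le1-\varepsilon$.
- Two bundles over $Y$ are *near* if their multiplicities differ at $o(\sqrt n)$ values. This bound will always be uniform in the bundles.

A bundle is near only $e^{o(\sqrt n)}$ light bundles. Indeed, one chooses $o(\sqrt n)$ values of $Y$ and distributes at most $K\sqrt n$ units among them. So if each member of a family $\mathcal F$ of light bundles is near the bundle of a feasible irreducible deal, then
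$$N\ge|\mathcal F|\,e^{-o(\sqrt n)}.\tag{1}$$

**Lemma 7 (Few heights).** *If a window $Y$ has $o(\sqrt n)$ distinct heights, every light bundle $X$ is near the bundle of an irreducible deal with $O(\sqrt n)$ transfers. If $X$ repeats no value, neither does the deal.*

*Proof.* A *class* consists of the values in $Y$ of one height. Delete from $X$ all copies of the least and the greatest value of each class. If nothing remains, receiving a single item of $Y$ is a deal as required.

Otherwise, consider the elements of $X$ whose heights are divisible by the lowest power of 2. Delete one of them if their number is even. Now no signing of $X$ has height zero. Since the total error is below 1, the gain of every signing is nonzero and has the sign of its height.

Call a signing *optimal* if it has the least gain among those of positive height. An optimal signing has the following property, because swapping two signs within a class preserves the height:

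> (∗) Within a class, no given value is smaller than a received value.

Fix an optimal signing $e$. In each class, mark one largest received element and one smallest given element, when these exist. Replace the first by the least value of the class and the second by the greatest. Call the new bundle $X'$. Heights are unchanged, and the total error is at most $1-\varepsilon+o(1)<1$.

Each replacement strictly lowers the gain of any signing that agrees with $e$ at that position, and raises the gain of the others. So $e$ is optimal for $X'$. Moreover, every optimal signing of $X'$ is optimal for $X$ and agrees with $e$ on the marked positions. By (∗), it can differ from $e$ only at unmarked copies of the replaced values.

Sign $X'$ by $e$ and delete a maximal part of gain zero. Reversing that part gives another optimal signing, so it involves at most two values per class.

Suppose that the remainder splits into nonempty deals with gains $g_1\le g_2$. By maximality, $g_1>0$. Reversing the first deal gives a signing of $X'$ with gain $g_2-g_1\in[0,g_1+g_2)$. This is impossible, since no gain is zero and $e$ is optimal. So the remainder is irreducible. Its bundle differs from the original one in at most four values per class, and one further value. ∎

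We next use a result of Olson [13], which also follows from Kneser's theorem. If a set $B\ni0$ generates a finite abelian group $G$, every element of $G$ is a sum of at most $2|G|/|B|$ elements of $B$, with repetitions allowed.

**Lemma 8 (Many heights).** *Let $\gamma=\gamma(n)\to0$. Suppose that a window $Y$ has more than $\gamma\sqrt n$ distinct heights, all at most $\gamma^4n$, and that each ratio $h(x)/x$ occurs $o(\sqrt n)$ times on $Y$. Then every light bundle $X$ is near the bundle of an irreducible deal with $O(\sqrt n)$ transfers.*

*Proof.* Put $t=\lceil\gamma\sqrt n\rceil$ and $D=4\gamma^3\sqrt n$. The hypothesis gives $D>4$, and $D=o(t)$. Let $x_0=\max Y$, let $h_0=h(x_0)$, and let $d$ be the greatest common divisor of the heights on $Y$.

Add $t$ copies of $x_0$ to $X$. Let $\theta^*>0$ minimize $F(\xi)=\sum_{x\in X}|h(x)-\xi x|$. Then $F(\theta^*)\le F(\theta)\le1-\varepsilon+o(1)$. In particular $|h_0-\theta^*x_0|\le1/t$, so every $x\in Y$ satisfies
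$$|h(x)-\theta^*x|\le K/\sqrt n+|\theta^*-\theta|\,x_0=O(1/t).$$

Call $x\in Y$ a *tie* if $h(x)=\theta^*x$. Any other value is always received if $h(x)>\theta^*x$, and always given otherwise. All errors relative to $\theta^*$ are then nonnegative, however the ties are signed.

The one-sided derivatives of $F$ at its minimum show that the gain of the non-ties in $X$ is, in absolute value, at most the total value of the ties in $X$. Reversing the ties one at a time, we find a signing whose gain is at most $x_0$ in absolute value. Its height is at most $h_0+2$ in absolute value.

Consider the signed heights of $Y$, counting ties as received. They occupy at least $\gamma\sqrt n/2$ residues modulo $h_0$, including 0, and they generate $d\mathbb Z/h_0\mathbb Z$. By Olson's result, adding at most $D$ transfers makes the height equal to $d+jh_0$ for an integer $j$. Here $|j|\le D+4<t$.

Add or remove $|j|$ transfers of $x_0$ to make the height exactly $d$. If $x_0$ is a tie, add transfers of the required sign. The total error is now at most $1-\varepsilon+o(1)+O(D/t)<1$, so Lemma 2 gives an irreducible deal. Multiplicities have changed only at ties, at $x_0$ and at no more than $D$ other values. ∎

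### A.2 Arbitrary quantities

*Proof of Theorem 3.* Choose $\theta$ uniformly from $[1,\sqrt{\log n}]$. Each $x\in A$ satisfies $\|\theta x\|\le1.4/\sqrt n$ with probability $(2.8+o(1))/\sqrt n$. Put $j=\lfloor0.69\sqrt n\rfloor$. For some $\theta$ there is therefore a window of $4j$ such values.

All heights are at most $R\sqrt{\log n}+1=o(\sqrt n)$. Every subset of $j$ values has total error at most $0.966$. Lemma 7 and (1) give
$$N\ge\binom{4j}{j}e^{-o(\sqrt n)}=(256/27)^{j}e^{-o(\sqrt n)}\ge e^{1.5\sqrt n}>4^{\sqrt n}.\qquad∎$$

### A.3 Abundant resources

From now on all quantities are at least $n$, and $\Theta=\sqrt{n\log n}$. Note that $\Theta R=o(n)$.

For $x,x'\in A$, let $\rho(x,x')$ be the larger of the numerator and the denominator of $x/x'$ in lowest terms. We claim that
$$\sum_{x,x'\in A}1/\rho(x,x')\le n^{5/4+o(1)}.\tag{2}$$
Consider the symmetric matrix $M$ with entries $\lfloor n/\rho(x,x')\rfloor$. An entry counts the pairs $1\le a,b\le n$ with $ax=bx'$. So $\operatorname{tr}M^4$ is at most $n$ times the number of solutions of $a_1a_2a_3a_4=b_1b_2b_3b_4$ in $\{1,\dots,n\}$. The divisor bound gives $\operatorname{tr}M^4\le n^{5+o(1)}$. The largest eigenvalue is thus at most $n^{5/4+o(1)}$, and the entries sum to at most $n^{9/4+o(1)}$. Adding $n^2$ for the rounding and dividing by $n$ proves (2).

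**Lemma 9 (Few coincidences).** *For fixed $C$, there are $o(n^2)$ quadruples with $x,x'\in A$, integers $1\le a,b\le C\sqrt n$, and $|ax-bx'|<1/\Theta$.*

*Proof.* By (2), at most $n^{7/4+o(1)}$ quadruples have $ax=bx'$. For the others, fix $x$ and $b$, in $O(n^{3/2})$ ways. Each $x'$ admits at most one $a=a(x')$, so it suffices to show that only $o(\sqrt n)$ values $x'$ occur.

Suppose instead that, for a fixed $\kappa>0$, there are $k=\lceil\kappa\sqrt n\rceil$ values $x'$ for which $ax-bx'$ is nonzero, of the same sign, and smaller than $1/\Theta$ in absolute value. Put $\theta=b/x$. Give $x'$ the height $a(x')$ and $x$ the height $b$, and let $d$ be the greatest common divisor of these heights. The $x'$ are received if $ax>bx'$ and given otherwise, and $x$ moves in the opposite direction. Each $x'$ then has error in $(0,1/\Theta)$, and $x$ has error zero.

Take any multiset of $m=\lfloor\Theta/2\rfloor$ of the $x'$. Their signed heights generate $d\mathbb Z/b\mathbb Z$, so adding fewer than $b$ more of them makes the height congruent to $d$ modulo $b$. Adding copies of $x$ then makes it exactly $d$. Since $a(x')\le bR+1$, this takes $O(\Theta R)=o(n)$ copies, and the exchange is feasible.

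The total error is below $(m+b)/\Theta<1$, and copies of $x$ alone cannot have gain zero. By Lemma 2 the exchange is an irreducible deal. Each deal arises from at most $\binom{b+k}{k}\le2^{b+k}$ starting multisets. Hence
$$N\ge\binom{m+k-1}{k-1}2^{-b-k}\ge(m/k)^{k-1}e^{-O(\sqrt n)}.$$
As $m/k\to\infty$, this contradicts $N\le e^{4\sqrt n}$. ∎

**Lemma 10 (A typical unit).** *Fix $\tau>0$, choose $\theta$ uniformly from $[1,\Theta/2]$, and let $Y_\tau=\{x\in A:\|\theta x\|\le\tau/\sqrt n\}$. Then $|Y_\tau|/\sqrt n\to2\tau$ in probability. With probability $1-o(1)$, each ratio $h(x)/x$ occurs $O(n^{0.4})$ times on $Y_\tau$.*

*Proof.* We use Selberg's polynomials [11, Ch. 1]. For each arc of $\mathbb R/\mathbb Z$ and each $m$, there are trigonometric polynomials of degree at most $m$ above and below its indicator, at $L^1$ distance $1/(m+1)$ from it.

Let $f$ be either polynomial for the arc $\|t\|\le\tau/\sqrt n$, with $m=\lfloor C\sqrt n\rfloor$. Its coefficients are $O(n^{-1/2})$, and its mean $f_0$ is within $1/(C\sqrt n)$ of $2\tau/\sqrt n$.

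The density of $\theta$ is at most a constant times the Fejér density $\Theta\sin^2(\pi\theta/\Theta)/(\pi\theta)^2$, whose Fourier transform is $\max(0,1-\Theta|\xi|)$. Expand the square below and integrate against the Fejér density. Up to a common change of sign of $a$ and $b$, only the quadruples of Lemma 9 contribute. Therefore
$$\mathbb E\,\Big|\sum_{x\in A}\big(f(\theta x)-f_0\big)\Big|^2=O(1/n)\cdot o(n^2)=o(n).$$
Since $C$ is arbitrary, the first claim follows from Chebyshev's inequality.

For the second, suppose that $x>x'$ lie in $Y_\tau$ and have the same ratio. Then $\rho=\rho(x,x')$ divides $h(x)$. There are at most $\Theta x/\rho$ possible positive multiples, and each confines $\theta$ to an interval of length $2\tau/(x\sqrt n)$. So this event has probability $O(1/(\rho\sqrt n))$. By (2) and Markov's inequality, with probability $1-o(1)$ there are at most $n^{0.8}$ such pairs. ∎

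*Proof of Theorem 4.* Fix a small $\varepsilon>0$ and a large $L$. List $A$ as $x_1,x_2,\dots$ in increasing order of $\|\theta x\|$, and let $Y=\{x_i:i\le L\sqrt n\}$. Apply Lemma 10 to a fine finite grid of values of $\tau$. This gives a $\theta$ such that
$$\|\theta x_i\|\le(1+\varepsilon)\frac{i}{2n}\qquad\text{for }\sqrt n/L\le i\le L\sqrt n,$$
and each ratio $h(x)/x$ occurs $O(n^{0.4})$ times on $Y$.

The set $Y$ is a window with $K=2L$, and its heights are at most $\Theta R$. Put $\gamma=(\Theta R/n)^{1/4}$, which tends to zero. If $Y$ has at most $\gamma\sqrt n$ distinct heights, Lemma 7 applies. Otherwise Lemma 8 applies. The resulting deals have $O(\sqrt n)$ transfers, so they are feasible, and (1) holds for the family of all light bundles.

Let $m=\lfloor2(1-2\varepsilon)n\rfloor$. Replacing each part $i$ by $x_i$ turns the partitions of $m$ with parts in $[\sqrt n/L,L\sqrt n]$ into distinct light bundles. It remains to count these partitions.

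Put $j=\lceil2\sqrt n/L\rceil$ and $t=j/(2n)$. The number of partitions of integers at most $2n$ into parts at most $j$ is bounded by
$$e^{2nt}\prod_{i\le j}\frac1{1-e^{-it}}\le e^j\prod_{i\le j}\Big(1+\frac{2n}{ij}\Big)\le\Big(e^2\Big(1+\frac{2n}{j^2}\Big)\Big)^j=e^{O(\sqrt n\,\log L/L)}.$$
By conjugation, the same bound holds for partitions with at most $j$ parts. These two bounds cover the parts of a partition of $m$ that are too small or too large. Hence
$$\log N\ge\log p(m)-O(\sqrt n\,\log L/L)-o(\sqrt n).$$
Divide by $\sqrt n$ and let $n\to\infty$. Then let $L\to\infty$ and $\varepsilon\to0$. ∎

## B The Optimal Valuation

In this appendix $V$ is a large integer and $\varepsilon=V^{-0.01}$. We write $\sigma(X)$ for the sum of a sequence $X$, and $\Sigma(X)$ for the set of sums of its subsequences. The *spread* of $X$ is $\max_{x\in X}|x|/\gcd(X)$.

### B.1 Minimal zero-sum sequences

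A nonempty sequence with sum zero is *minimal* if no nonempty proper subsequence has sum zero. If its terms lie in $[-V,V]$, it has at most $2V$ terms [9]. Indeed, it can be ordered so that all partial sums lie in $(-V,V]$, and minimality makes the nonempty partial sums distinct.

We use the following consequence of [14, Theorem 3], which extends [2, Theorem 1.5]. We have enlarged the progression given there to a symmetric one and decreased $c$ accordingly.

> **Subset sum theorem.** There are constants $c>0$ and $d_0$ with the following property. Let $m$ be large, let $U\subseteq\mathbb Z^2$ have $m$ elements and lie in a box with at most $m^5$ points, and let $m^{1/3}\le s\le cm/\log m$. Then there are sets $C\subseteq\hat U\subseteq U$ with $|C|\le s$ and $|U\setminus\hat U|\le c^{-1}s\log m$, a linear map $\Phi:\mathbb Z^d\to\mathbb Z^2$ with $d\le d_0$, and a box $B=\prod_i[-\ell_i,\ell_i]$ with integers $\ell_i\ge1$, such that $\hat U\subseteq\Phi(B\cap\mathbb Z^d)$ and $\Sigma(C)$ contains a translate of $\Phi(csB\cap\mathbb Z^d)$.

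**Lemma 11 (Structure).** *Let $S$ be a minimal zero-sum sequence with terms in $[-V,V]$. Let $X$ be a subsequence with at least $V^{0.45}$ distinct absolute values. Then some subsequence $T$ of $X$, omitting at most $V^{0.43}$ terms, satisfies one of the following.*

*(I) The terms of $T$ have a common divisor $g$ with $\sum_{x\in T}|x|\le(1+\varepsilon)gV$.*

*(II) There is a reduced fraction $a/b$ with $1\le b\le V$ and $\sum_{x\in T}\|ax/b\|\le1+\varepsilon$. The terms of $T$ divisible by $b$, if any, have spread at most $V^{0.7}$, while $X$ has spread at least $V^{0.8}$.*

*Proof.* Put $s=\lceil V^{0.4}\rceil$ and $k=\lceil V^{0.42}\rceil$.

*Step 1: lifting the terms.* Sort $X$ by decreasing absolute value and cut it into blocks of $k$ terms. In one of the first $\log_2V+1$ blocks, the last absolute value is at least half the first. Discard the earlier blocks, and let $Q$ be the largest remaining absolute value. At least $k$ remaining terms have absolute value at least $Q/2$.

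Apply the subset sum theorem to the pairs $(x_i,i)$, where $x_i$ runs over the remaining terms. Discard the terms outside $\hat U$ and project to the first coordinate. We obtain a subsequence $C$, a lattice $\Lambda$ of rank $d$, a linear map $\phi:\Lambda\to\mathbb Z$, and a symmetric convex body $B$ whose lattice points span the space. Every retained term $x$ has a *lift* $z_x\in B\cap\Lambda$ with $\phi(z_x)=x$. Moreover, for some $\lambda=\Omega(s)$ and $t\in\Sigma(C)$,
$$t+\phi(\lambda B\cap\Lambda)\subseteq\Sigma(C).\tag{3}$$

*Step 2: the rank is at most two.* Suppose that $\phi$ vanishes on a nonzero lattice vector $v\in(\lambda/2)B$, which we may take primitive. Pass to the quotient by $v$ and halve $\lambda$. Property (3) persists. Indeed, a lattice line parallel to $v$ that meets $(\lambda/2)B$ has a lattice point in $\lambda B$. After fewer than $d_0$ such steps, $\phi$ is injective on $(\lambda/4)B\cap\Lambda$.

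Normalize $\Lambda$ to have covolume 1. Triangulate the convex hull of $B\cap\Lambda$, using all its lattice points as vertices. Each simplex has volume at least $1/d!$, so $|B\cap\Lambda|\le(d+1)!\operatorname{vol}B$. By van der Corput's theorem, a symmetric convex body contains at least $2^{-d}$ times its volume in lattice points. So (3) gives $|\Sigma(C)|=\Omega(s^d|B\cap\Lambda|)$.

On the other hand, $|\Sigma(C)|\le sQ/g'+1$ for each common divisor $g'$ of $C$. Thus
$$s^{d-1}|B\cap\Lambda|=O(Q/g').\tag{4}$$
Distinct values have distinct lifts, so $|B\cap\Lambda|\ge V^{0.45}/2$. Since $Q\le V$, this forces $d\le2$.

*Step 3: a missing sum.* Let $\phi(\Lambda)=g\mathbb Z$. Set aside two retained terms $x',x''$ outside $C$, and let $T$ consist of the other retained terms outside $C$. So far $O(k\log V)$ terms have been omitted. Put $W=\sum_{x\in T}|x|$. Then $W\ge kQ/3$, so $sQ=O(V^{-0.02}W)$.

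Let $E$ consist of the terms of $S$ outside $T$, $C$, $x'$ and $x''$. Its sum is divisible by $g$. By the pigeonhole principle, $E$ splits into groups of at most $g$ terms, each with sum divisible by $g$. Adding these groups one at a time gives a subsequence $E'$ whose sum is divisible by $g$ and lies within $gV/2$ of $\sigma(E)/2$.

Put $\mu=-\sigma(E')-t-x'$, which is a multiple of $g$. Since $\sigma(S)=0$ and $|t-\sigma(C)/2|\le sQ/2$,
$$|\mu-\sigma(T)/2|\le gV/2+sQ.\tag{5}$$

Let $Z=\sum_{x\in T}[0,1]\,z_x$. We claim that $\mu\notin\phi(Z\cap\Lambda)$. Each point of $Z$ has a representation with at most $d$ fractional coefficients, namely a vertex of the polytope of its representations. So each lattice point of $Z$ is a sum of some of the lifts plus a point of $dB\cap\Lambda$.

If the claim failed, (3) would therefore express $\mu+t$ as the sum of a subsequence of $T$ and $C$. Adding $E'$ and $x'$ would give a nonempty zero-sum subsequence of $S$ without $x''$. This contradicts minimality and proves the claim.

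*Step 4: conclusion.* If $d=1$, then $\phi(Z\cap\Lambda)$ contains all multiples of $g$ within $W/2$ of $\sigma(T)/2$. So (5) gives $W\le gV+2sQ$, and (I) follows.

Let $d=2$. By (4), $|B\cap\Lambda|=O(V^{0.6})$ and $Q/g'=\Omega(V^{0.85})$. Taking $g'=\gcd(X)$ bounds the spread of $X$ from below. Taking $g'=g$ gives $W/g=\Omega(V^{1.27})$. By (5), we then have $|\mu-\sigma(T)/2|=\kappa W/2$ with $\kappa=O(V^{-0.02})$.

Choose lattice coordinates in which $\phi(y,h)=gy$, and write $z_x=(x/g,h_x)$. Put
$$\ell=\min_\theta\sum_{x\in T}|h_x-\theta x|.$$
The support function of $Z$ about its centre is $\xi\mapsto\frac12\sum_x|\langle\xi,z_x\rangle|$, which is at least $|\xi_2|\ell/2$. So the vertical chord through the centre has length at least $\ell$. By convexity, the vertical chord at $y=\mu/g$ has length at least $(1-\kappa)\ell$. It contains no lattice point, so $(1-\kappa)\ell<1$. Hence $\ell\le1+\varepsilon$.

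The minimum is attained at some $\theta=h_x/x$, which is a fraction $a/b$ with $b\le V$. This gives the inequality in (II).

If $b$ divides $x$, then $h_x-\theta x$ is an integer. It is nonzero for at most one such term, which we drop from $T$. The lifts of the other such terms lie on one line through the origin. They are therefore multiples $iz_0$ of one lattice vector, with $|i|\le|B\cap\Lambda|\le V^{0.7}$. This bounds their spread. ∎

### B.2 Choosing the values

Put
$$\nu=\sum_{x=1}^{V}\sin\frac{\pi x}V\sim\frac{2V}\pi,\qquad\beta=\pi\sqrt{\nu/3},\qquad V_\pm=\sqrt V(\log V)^{\pm2}.$$
Let $\psi(t)=-\log(1-e^{-t})$. This function is convex, decreasing and square integrable on $(0,\infty)$, and its integral is $\pi^2/6$.

Call a reduced fraction $u/M$, taken modulo 1, *admissible* if $V<M<2V$. There are $O(V^2)$ admissible fractions.

**Lemma 12.** *There is a set $A\subseteq\{1,\dots,V\}$ of size $(1+o(1))\nu$ such that no element has a divisor in $(V_-,V_+]$, and every admissible $u/M$ satisfies*
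$$\sum_{x\in A}\psi(\beta\|ux/M\|)\le(1+o(1))\beta.\tag{6}$$

*Proof.* Include each $x$ independently with probability $\sin(\pi x/V)$. Let
$$J(\xi)=\sum_{x=1}^{V}\sin(\pi x/V)\cos(2\pi\xi x).$$
The product-to-sum formulas and telescoping give
$$2\big(\cos2\pi\xi-\cos(\pi/V)\big)J(\xi)=\sin(\pi/V)\,(1+\cos2\pi V\xi).$$
Hence $J(\xi)\le0$ whenever $\|\xi\|>1/(2V)$.

Fix an admissible $u/M$. Let $f(t)=\psi(\beta t)$ on $[1/M,1/2]$, continued along its tangent on $[0,1/M]$. Then $f(0)=O(\log V)$.

The function $f$ is nonnegative, convex and decreasing. It is therefore a nonnegative mixture of a constant and the functions $\max(0,c-t)$ with $c\le1/2$. Each function $\max(0,c-\|t\|)$ is the autocorrelation of an arc, and so is positive definite. Thus $j\mapsto f(\|j/M\|)$ has nonnegative Fourier coefficients $f_k$ on $\mathbb Z/M\mathbb Z$. Comparing a sum with an integral, its mean satisfies $f_0\le f(0)/M+\pi^2/(3\beta)$.

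Since $ux\not\equiv0\pmod M$ for $1\le x\le V$, the expectation of the left side of (6) is
$$\sum_{k\bmod M}f_k\,J(ku/M)\le f_0\,\nu\le\beta+O(\log V).$$
Here we used $\|ku/M\|\ge1/M>1/(2V)$ for $k\not\equiv0$.

The squares of the possible summands in (6) total at most $2\sum_{j\ge1}\psi(\beta j/M)^2=O(\sqrt V)$. By Hoeffding's inequality, the sum exceeds its expectation by $V^{1/3}$ with probability $e^{-\Omega(V^{1/6})}$. A union bound gives a set of size $(1+o(1))\nu$ that satisfies (6) for all admissible fractions.

Finally we use Ford [8, Theorem 1]. For large $y\le\sqrt V$ and $2y\le y^{1+\eta}\le y^2$, the number of integers up to $V$ with a divisor in $(y,y^{1+\eta}]$ is $O(\eta^{0.08}V)$. So only $o(V)$ integers have a divisor in $(V_-,V_+]$. Deleting them preserves (6). ∎

### B.3 Counting irreducible deals

*Proof of Theorem 5.* We count all irreducible deals over the set $A$ of Lemma 12.

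First, a bundle belongs to at most two irreducible deals. Suppose that two such deals have gains $g_1\ge g_2$. The second arises from the first by reversing a part of gain $(g_1-g_2)/2\in[0,g_1]$. This part and its complement are both deals, so one of them is empty. It thus suffices to count bundles.

Take an irreducible deal $X$ of gain $g_1$, and append $g_1$ terms equal to $-1$. The result $S$ is a minimal zero-sum sequence. Indeed, a zero-sum subsequence meets $X$ in a part of gain in $[0,g_1]$, and that part must be empty or all of $X$. In particular $|X|\le2V$.

We claim that removing terms with $O(V_-)$ distinct values from the bundle of $X$ leaves a bundle $T$ of one of two kinds:

- **(a)** Its values have a common divisor $g\le V$, and $\sum_{x\in T}x/g\le(1+\varepsilon)V$.
- **(b)** Some admissible $u/M$ has $\sum_{x\in T}\|ux/M\|\le1+\varepsilon$.

If $X$ has fewer than $V^{0.45}$ distinct absolute values, take $T$ empty. Otherwise apply Lemma 11. Case (I) gives (a). In case (II) there are two possibilities.

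*Suppose that $b\le V_-$.* Each term not divisible by $b$ contributes at least $1/b$ to the sum in (II), so there are at most $2V_-$ of them. Remove them. If the rest has fewer than $V^{0.45}$ distinct absolute values, remove it too. Otherwise apply Lemma 11 to it. Its spread is at most $V^{0.7}$, so case (I) holds and gives (a).

*Suppose that $b>V_-$.* Then $A$ has at most $V_-$ multiples of $b$: none if $b\le V_+$, and at most $V/V_+=V_-$ otherwise. Remove them. For each remaining value $x$, let $h_x$ be an integer nearest to $ax/b$, and put $F(\xi)=\sum_x|h_x-\xi x|$.

The breakpoints of $F$ have denominators at most $V$ and differ from $a/b$. So $F$ is affine between the two neighbours of $a/b$ among the fractions with denominator at most $V$. Choose a neighbour $a'/b'$ towards which $F$ does not increase. By the basic properties of Farey neighbours, the mediant $(a+a')/(b+b')$ is reduced and $V<b+b'<2V$. At the mediant, $F$ is at most $F(a/b)\le1+\varepsilon$. This gives (b) and proves the claim.

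The removed terms can be chosen in $e^{O(V_-\log V)}=e^{o(\sqrt V)}$ ways. A bundle of kind (a) is determined by $g$ and a partition of an integer at most $(1+\varepsilon)V$. Since $(1+\varepsilon)V<2\nu$, there are at most $e^{(2+o(1))\beta}$ such bundles.

For each admissible fraction, (6) bounds the number of bundles of kind (b) by
$$e^{\beta(1+\varepsilon)}\prod_{x\in A}\big(1-e^{-\beta\|ux/M\|}\big)^{-1}\le e^{(2+o(1))\beta}.$$
So $A$ has at most $\exp((2\pi/\sqrt3+o(1))\sqrt\nu)$ irreducible deals.

Given $n$, choose $V=(\pi/2+o(1))n$ with $|A|\ge n$, and take any $n$ elements of $A$ as the values. Then $\nu=(1+o(1))n$, which gives the bound on $N$. Lemma 1 gives the policy. ∎

## C Debts

*Proof of Proposition 6.* Take one rule that accepts a unit of $r_1$ as a gift. For each $i$, take a rule giving $r_i$ for $w_i$ units of $r_1$, and the reverse rule. These two coincide for $i=1$, so there are $2n$ rules. All have nonnegative gain, so no accepted exchange lowers Alice's valuation.

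Suppose that passing from $st$ to $st'$ gains her $g\ge0$. For each unit of net change, use the rule that buys or sells it, and use the gift rule $g$ times. The added transfers of $r_1$ are equally many in both directions. The accepted exchange therefore has the required net effect, and it labels $st\dashrightarrow st'$.

Now let a policy be adequate for $\to$. Take a feasible irreducible deal $X$ other than the at most $n$ deals $\{+w_i,-w_i\}$. It moves each resource in one direction only. Let $st$ give all units of each resource to its sender in $X$, or to Alice if the resource is unused.

A transition from $st$ without debts is determined by its target, so the policy accepts $X$. Each rule used for $X$ is accepted and labels a transition from $st$, so it is a deal. By irreducibility, $X$ is itself a rule. ∎
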